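\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage{natbib}
\usepackage[plain,noend]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A uniform improvement of Hommel's procedure under positive dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hommel's procedure controls the familywise error rate under positive regression dependence (PRDS). It is known how to improve it for independent $p$-values. We show that it can be uniformly improved under PRDS as well. The new procedure has the same form as Hommel's but uses larger critical values, and takes linear time after sorting. Its validity follows from a new inequality that has those of Simes and \v{S}id\'ak as special cases. The same result proves that the hybrid Hochberg--Hommel procedure is valid under PRDS, and that a Bonferroni correction need only count the $p$-values above $\alpha/2$, plus one. An upper bound for all symmetric monotone procedures shows that in large problems the new rejection threshold is close to the best possible.
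\end{abstract}

\section{Introduction}

The procedure of \cite{Hommel1988} controls the familywise error rate (FWER) by closed testing \citep{Marcus1976} with the local test of \cite{Simes1986}. It rejects the hypotheses with $p$-values at most $\alpha/h(\alpha)$, for a data-dependent factor $h(\alpha)$, and these include all rejections of \cite{Holm1979} and \cite{Hochberg1988}. \cite{Meijer2017} showed that it can be computed as quickly as Hochberg's procedure, so that there is no computational reason to settle for less power. This leaves the question whether more power is available.

The answer depends on what is assumed. Hommel's procedure is usually justified by positive regression dependence (PRDS), which implies the Simes inequality \citep{Benjamini2001}. Under the stronger assumption of independence it is known to be inadmissible. It can reject an intersection of hypotheses without rejecting any of them individually, and the error probability spent in this way can be put to better use \citep{Romano2011}. \cite{Gou2014}, \cite{Zehetmayer2024} and \cite{Karmakar2025} have developed procedures along these lines, calibrated under independence or a known joint distribution. The closest to our work is the hybrid Hochberg--Hommel procedure of \cite{Gou2014}, who proved its validity under independence and supported it by simulation under dependence. To our knowledge its validity under PRDS has remained open, and no uniform improvement of Hommel's procedure under PRDS has been given. The corresponding problem for false discovery rate control was solved recently by \cite{Goeman2026}.

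We construct such an improvement here. It replaces $h(\alpha)$ by a factor $g(\alpha)\le h(\alpha)$, and it rejects everything that either Hommel's or the hybrid procedure rejects. In particular, the hybrid procedure is valid under PRDS. A simple consequence is that rejecting all hypotheses with
\begin{equation}\label{simple}
p_i\le\frac{\alpha}{1+\#\{l\colon p_l>\alpha/2\}}
\end{equation}
controls FWER under PRDS. Adaptive Bonferroni rules of this general form were studied by \cite{Finner2009} and \cite{Guo2009} under independence and specific dependence models. The gain can be considerable, and little further gain is possible. In a normal means example the new threshold is asymptotically 29\% above Hommel's, and no symmetric monotone procedure valid under PRDS can exceed it by more than 1.4\%.

We first review the existing procedures and explain why two obvious routes to an improvement fail. We then prove an inequality between those of Simes and \v{S}id\'ak, and use it to define new critical values and the function $g(\alpha)$. Computation of $g(\alpha)$ and of adjusted $p$-values comes next. We end by bounding the room for further improvement.

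\section{Closed testing, Simes, Hommel and the hybrid procedure}\label{sec_setting}

Let $p_1,\ldots,p_m$ be $p$-values for hypotheses $H_1,\ldots,H_m$, let $T$ index the true hypotheses, and fix $0<\alpha<1$. We write $p_{(k:I)}$ for the $k$th smallest $p$-value with index in $I$, and $q_1\ge\ldots\ge q_m$ for all $p$-values in \emph{decreasing} order. A procedure is a map $p\mapsto R(p)\subseteq\{1,\ldots,m\}$, and its FWER is $\Prob\{R(p)\cap T\ne\emptyset\}$.

We assume that for every $i\in T$ and every increasing Borel set $D\subseteq[0,1]^T$,
\begin{equation}\label{prds}
\Prob(p_i\le u)\le u \ \text{ for all $u\in[0,1]$},\qquad \Prob(p_T\in D\mid p_i\le u)\ \text{ is weakly increasing in $u$},
\end{equation}
the latter wherever it is defined. For valid $p$-values, (\ref{prds}) is implied by PRDS as defined by \cite{Benjamini2001}. It places no restriction on the $p$-values of false hypotheses. We use it only through the following result of \citet[Lemma 3.2]{Blanchard2008}.

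\begin{lemma}\label{BR}
Assume (\ref{prds}). If $i\in T$ and $\varphi\colon[0,1]^T\to(0,1]$ is measurable and weakly decreasing in each coordinate, then $\E[\,1\{p_i\le\varphi(p_T)\}/\varphi(p_T)\,]\le1$.
\end{lemma}

A closed testing procedure rejects $H_i$ when local tests reject the intersection $H_I=\bigcap_{l\in I}H_l$ for all $I\ni i$. It controls FWER if the local test of $H_T$ has level $\alpha$. The Simes test rejects $H_I$ when $p_{(k:I)}\le k\alpha/|I|$ for some $k$. With this local test $H_i$ is rejected if and only if $h(\alpha)p_i\le\alpha$, where
\begin{equation}\label{h}
h(\alpha)=\max\Big\{n\in\{0,\ldots,m\}\colon q_j>\alpha\,\frac{n-j+1}{n}\ \text{ for } j=1,\ldots,n\Big\}
\end{equation}
\citep{Hommel1988}. The hybrid procedure, with the zeroth-order constants recommended by \cite{Gou2014}, rejects $H_i$ if and only if $J(\alpha)p_i\le\alpha$, where
\begin{equation}\label{J}
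J(\alpha)=\min\Big(\{m\}\cup\Big\{j\colon q_j\le\alpha\,\frac{j+1}{2j}\Big\}\Big).
\end{equation}
Neither procedure contains the other. At $\alpha=0.05$, only the hybrid procedure makes a rejection for $p=(0.02,0.036,0.9)$, and only Hommel's does for $p=(0.012,0.032,0.035,0.039,0.9)$.

An improvement of Hommel's procedure cannot be derived from the Simes inequality alone.

\begin{lemma}\label{simesonly}
Suppose that a procedure $R$ always contains the rejections of Hommel's procedure, and contains an additional one at some point $p^0$. Then $R$ has FWER above $\alpha$ for some distribution under which the $p$-values of the true hypotheses are valid and satisfy the Simes inequality at every level.
\end{lemma}

\begin{proof}
Let $i$ be the additional rejection. There is a set $I\ni i$, of size $n$ say, with $s=\min_k np^0_{(k:I)}/k>\alpha$. Take $T=I$ and $\varepsilon=(s-\alpha)/n$. With probability $\alpha$, draw one randomly chosen coordinate in $T$ uniformly from $[0,\alpha/n]$, set the other coordinates in $T$ to 1, and set those outside $T$ to 0. With probability $\varepsilon$ let $p=p^0$. Otherwise set all coordinates to 1.

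For $u<1$ and $l\in T$ we have $\Prob(p_l\le u)=\min(u,\alpha/n)+\varepsilon1\{p_l^0\le u\}\le u$, because $p^0_l\ge s/n=\alpha/n+\varepsilon$. The Simes test at level $u$ rejects $H_T$ with probability $\min(u,\alpha)+\varepsilon1\{s\le u\}\le u$. In the first of the three cases $h(\alpha)\le n$, so Hommel's procedure makes an error. In the second, $R$ rejects $H_i$. The FWER of $R$ is therefore at least $\alpha+\varepsilon$.
\end{proof}

Calibration under independence is not sufficient either. For $m=3$ the procedure of \cite{Rom1990} rejects everything if $q_1\le\alpha$, and always rejects $p$-values below $\alpha/3+\alpha^2/12$. Let all three hypotheses be true. With probability $\alpha-\varepsilon/3$ let the $p$-values be independent and uniform on $[0,\alpha]$. With probability $\varepsilon$ let a randomly chosen one be uniform on $[0,\alpha]$ and the others 1. Otherwise let all be 1. Given $p_i=u\le\alpha$, the other two are independent and uniform on $[0,\alpha]$ with probability $1-\varepsilon/(3\alpha)$, and are both 1 otherwise. Given $p_i=1$ they are both 1, except that with probability $2\varepsilon/\{3(1-\alpha)\}$ one of them is uniform on $[0,\alpha]$. For small $\varepsilon$ the second law is stochastically larger than the first, so PRDS holds. Yet the FWER of Rom's procedure is $\alpha+\varepsilon\alpha/12$.

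\section{An inequality between Simes and \v{S}id\'ak}

The Simes test may reject $H_I$ when even the smallest $p$-value is too large to be rejected by itself. We therefore look for a test that requires the smallest $p$-value to be small, and in exchange allows the others to be larger. The following theorem gives the rate of exchange.

\begin{theorem}\label{ineq}
Let $p_1,\ldots,p_n$ satisfy (\ref{prds}) with $T=\{1,\ldots,n\}$, and let $p_{(1)}\le\ldots\le p_{(n)}$ be their ordered values. Let $a_1\le\ldots\le a_n$ and $t_1\le\ldots\le t_n$ satisfy $0<t_k\le a_k\le1$, and put
\[
\theta_k=t_k/a_k,\qquad \pi_k=1-(1-\theta_k)^k.
\]
Suppose that $\theta_2\le\ldots\le\theta_n$ and that
\begin{equation}\label{budget}
a_k\pi_k\le k\alpha/n\qquad(k=1,\ldots,n).
\end{equation}
Then the event
\[
A=\{p_{(k)}\le a_k\text{ and }p_{(1)}\le t_k\text{ for some }k\}
\]
has probability at most $\alpha$. The probability is exactly $\alpha$ if the $p$-values are independent and uniform and (\ref{budget}) holds with equality.
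\end{theorem}

The choice $a_k=t_k=k\alpha/n$ gives the Simes inequality. The choice $a_k=1$, $t_k=1-(1-k\alpha/n)^{1/k}$ gives $\Prob\{p_{(1)}\le1-(1-\alpha)^{1/n}\}\le\alpha$, the inequality of \cite{Sidak1967} under PRDS.

The usual proof of the Simes inequality applies Lemma~\ref{BR} to a single data-dependent threshold. We will apply it to a mixture of two thresholds, with weights that depend on the number of small $p$-values. The weights must make the resulting sum constant on each part of $A$, and they must be monotone. The first requirement is a version of Stein's equation for the binomial distribution \citep{Ehm1991}. The next lemma solves it in a form from which monotonicity can be read off.

\begin{lemma}\label{weights}
In the setting of Theorem~\ref{ineq} there are numbers $w_k(r)\in[0,1]$, for $1\le k\le n$ and $r=0,1,\ldots$, that are weakly increasing in both $k$ and $r$ and satisfy
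\begin{equation}\label{stein}
r\Big\{w_k(r-1)+\frac{1-w_k(r-1)}{\theta_k}\Big\}+(k-r)\,w_k(r)=\frac{k}{\pi_k}\qquad(1\le r\le k).
\end{equation}
\end{lemma}

\begin{proof}
Set $w_1\equiv0$, and set $w_k\equiv1$ if $k\ge2$ and $\theta_k=1$. In these cases (\ref{stein}) is immediate. For the remaining $k$ put $\omega_k=\theta_k/(1-\theta_k)$, and let $\xi_k$ have density
\[
\frac{k\omega_k}{\pi_k}(1+\omega_kx)^{-k-1}\qquad(0\le x\le1).
\]
This integrates to 1 because $(1+\omega_k)^{-k}=1-\pi_k$. Define $\mu_r=\E(\xi_k^r)$ and $w_k(r)=1-\mu_r$.

Clearly $w_k(r)$ lies in $[0,1]$ and increases in $r$. Since $\omega_k\le\omega_{k+1}$, the ratio of the density of $\xi_{k+1}$ to that of $\xi_k$ is decreasing in $x$, whenever both are defined. Thus $\xi_{k+1}$ is stochastically smaller than $\xi_k$, and $w_k(r)\le w_{k+1}(r)$. The same inequality is trivial when $w_k\equiv0$ or $w_{k+1}\equiv1$.

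The left-hand side of (\ref{stein}) equals $k+r\mu_{r-1}/\omega_k-(k-r)\mu_r$. For $r\ge1$, integrating
\[
\frac{d}{dx}\big\{x^r(1+\omega_kx)^{-k}\big\}=\big\{rx^{r-1}-(k-r)\omega_kx^r\big\}(1+\omega_kx)^{-k-1}
\]
over $[0,1]$ gives $r\mu_{r-1}/\omega_k-(k-r)\mu_r=k(1-\pi_k)/\pi_k$. This proves (\ref{stein}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ineq}]
Let $E_k$ be the event that $k$ is the largest index with $p_{(k)}\le a_k$. Put $K=k$ on $E_k$, and $K=1$ if no $E_k$ occurs. On $E_k$ exactly $k$ of the $p$-values are at most $a_k$. Since $t_k$ is weakly increasing, $A$ is the disjoint union of the events $E_k\cap\{p_{(1)}\le t_k\}$.

For each $i$ define $N_i=\#\{l\ne i\colon p_l\le t_K\}$, $W_i=w_K(N_i)$ and
\[
e_i=W_i\,\frac{1\{p_i\le a_K\}}{a_K}+(1-W_i)\,\frac{1\{p_i\le t_K\}}{t_K}.
\]
Lowering any $p$-value can only increase $K$, hence $a_K$, $t_K$ and $N_i$, and hence, by Lemma~\ref{weights}, $W_i$. For $0<v<1$, let $\varphi_{i,v}=a_K$ if $W_i\ge v$ and $\varphi_{i,v}=t_K$ otherwise. Because $t_K\le a_K$, this function is weakly decreasing in every $p$-value. Moreover
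\[
e_i=\int_0^1\frac{1\{p_i\le\varphi_{i,v}\}}{\varphi_{i,v}}\,dv,
\]
so $\E(e_i)\le1$ by Lemma~\ref{BR}.

Suppose that $E_k\cap\{p_{(1)}\le t_k\}$ occurs, and let $r\in\{1,\ldots,k\}$ be the number of $p$-values in $[0,t_k]$. These have $N_i=r-1$. The $k-r$ $p$-values in $(t_k,a_k]$ have $N_i=r$, and all others have $e_i=0$. By (\ref{stein}) and (\ref{budget}),
\[
\sum_{i=1}^ne_i=\frac{k}{a_k\pi_k}\ge\frac n\alpha .
\]
Markov's inequality now gives $\Prob(A)\le\alpha$.

Finally, let the $p$-values be independent and uniform. Given $E_k$ and the indices of the $k$ smallest $p$-values, these $p$-values are independent and uniform on $[0,a_k]$. Hence $\Prob(A)=\sum_k\pi_k\Prob(E_k)$. Let $K'$ be the value of $K$ when $p_1$ is replaced by 0. Then $E_k\cap\{p_1\le a_k\}=\{K'=k,\ p_1\le a_k\}$, so by symmetry $k\Prob(E_k)=na_k\Prob(K'=k)$. It follows that
\begin{equation}\label{indep}
\Prob(A)=\E\big(n\,a_{K'}\pi_{K'}/K'\big),
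\end{equation}
which is $\alpha$ when (\ref{budget}) holds with equality.
\end{proof}

\section{The critical values $c_{j,n}$}

We apply Theorem~\ref{ineq} with Hochberg's critical values $t_k=\alpha/(n-k+1)$, and take each $a_k$ as large as (\ref{budget}) allows. It is convenient to count from the largest $p$-value, with $j=n-k+1$. Put $c_{n,n}=1/n$. For $1\le j<n$ let $c_{j,n}$ be the solution $c\ge1/j$ of
\begin{equation}\label{cdef}
\int_0^1\Big(1-\frac{u}{jc}\Big)^{n-j}du=\frac jn .
\end{equation}
The integral increases strictly in $c$, from $1/(n-j+1)\le j/n$ at $c=1/j$ towards 1, so there is exactly one solution. We have $c_{1,n}=1$, and $c_{j,n}>1/j$ for $1<j<n$. Evaluating the integral shows that $c=c_{j,n}$ satisfies
\begin{equation}\label{cpoly}
c\Big\{1-\Big(1-\frac1{jc}\Big)^{k}\Big\}=\frac kn,\qquad k=n-j+1,
\end{equation}
and this also holds for $j=n$. The constants do not depend on $\alpha$. Table~\ref{tab} lists the first few.

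\begin{table}[!ht]
\centering
\begin{tabular}{c|cccccc}
$n$ & $j=1$ & $j=2$ & $j=3$ & $j=4$ & $j=5$ & $j=6$\\ \hline
3 & 1 & .750 (.667) & .333 \\
4 & 1 & .789 (.750) & .667 (.500) & .250 \\
5 & 1 & .819 (.800) & .701 (.600) & .625 (.400) & .200 \\
6 & 1 & .843 (.833) & .730 (.667) & .655 (.500) & .600 (.333) & .167
\end{tabular}
\caption{The critical values $c_{j,n}$, with the Simes values $(n-j+1)/n$ in parentheses where they differ.}\label{tab}
\end{table}

The next lemma collects the properties we need. Its first part uses the single-crossing argument of \cite{Karlin1963}.

\begin{lemma}\label{const}
\begin{enumerate}
\item[(a)] $c_{j,n}$ is weakly decreasing in $j$ and weakly increasing in $n$.
\item[(b)] For fixed $n$, $jc_{j,n}$ is weakly increasing in $j\in\{1,\ldots,n-1\}$.
\item[(c)] $c_{j,n}\ge(n-j+1)/n$, and $c_{j,j+1}=(j+1)/(2j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $j<n$ and write $c=c_{j,n}$ and $d=n-j$. Let $U$ be uniform on $[0,1]$, and put $X=1-U/(jc)$ and $Y=(1-U)^{1/j}$. Then $\E(Y^b)=j/(j+b)$ for $b>0$, so (\ref{cdef}) says that $\E(X^d)=\E(Y^d)$. We claim that
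\begin{equation}\label{cross}
\E(X^b)\ge\E(Y^b)\qquad(0<b\le d).
\end{equation}
If $j=1$ then $X=Y$, so let $j>1$. As a function of $U$, the difference $Y-X$ is concave and vanishes at 0. Hence there is a $u_0\in[0,1]$ such that $Y\ge X$ for $U\le u_0$ and $Y<X$ for $U>u_0$. Put $z=1-u_0/(jc)>0$. Then either $z\le X\le Y$ or $Y\le X\le z$. The function $\psi(y)=y^b-(b/d)z^{b-d}y^d$ is weakly increasing on $[0,z]$ and weakly decreasing on $[z,\infty)$, so $\psi(X)\ge\psi(Y)$ in both cases. Taking expectations gives (\ref{cross}).

Now let $j\le j'<n'$ with $n'/j'\le n/j$, and put $b=(n'-j')j/j'$, so that $0<b\le d$. By concavity of $y\mapsto y^{j/j'}$ we have $1-U/(j'c)=1-(j/j')(1-X)\ge X^{j/j'}$. Therefore
\[
\int_0^1\Big(1-\frac u{j'c}\Big)^{n'-j'}du\ \ge\ \E(X^b)\ \ge\ \frac{j}{j+b}=\frac{j'}{n'},
\]
which implies $c_{j',n'}\le c_{j,n}$. The cases $n'=n$ and $j'=j$ give (a), except for comparisons with the diagonal. Those follow from $c_{n,n}=1/n\le1/j=c_{j,j}\le c_{j,n}$.

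(b) For $k=n-j+1\ge2$ put $z_k=1-1/(jc_{j,n})$. Equation (\ref{cpoly}) says that $k^{-1}\sum_{r=0}^{k-1}z_k^r=1-(k-1)/n$. Equivalently $M_k(z_k)=2/n$, where
\[
M_k(z)=\frac{2}{k(k-1)}\sum_{r=1}^{k-1}r\cdot\frac{1-z^r}{r}.
\]
This is a weighted average of the terms $(1-z^r)/r=(1-z)(1+\cdots+z^{r-1})/r$, which weakly decrease in $r$ for $z\in[0,1]$. Thus $M_{k+1}(z_k)\le M_k(z_k)=M_{k+1}(z_{k+1})$. Since $M_{k+1}$ is strictly decreasing, $z_{k+1}\le z_k$, which is (b).

(c) The inequality follows from (\ref{cpoly}). For $n=j+1$, equation (\ref{cdef}) reads $1-1/(2jc)=j/(j+1)$.
\end{proof}

Our local test rejects $H_I$, with $|I|=n$, if and only if there is a $j\in\{1,\ldots,n\}$ for which
\begin{equation}\label{local}
p_{(n-j+1:I)}\le\alpha c_{j,n}\qquad\text{and}\qquad p_{(1:I)}\le\alpha/j .
\end{equation}
This is the event $A$ of Theorem~\ref{ineq} with $a_k=\alpha c_{n-k+1,n}$ and $t_k=\alpha/(n-k+1)$. The $a_k$ are weakly increasing by Lemma~\ref{const}(a), with $a_n=\alpha$. We have $\theta_2\le\ldots\le\theta_n$ by Lemma~\ref{const}(b), and (\ref{budget}) holds with equality by (\ref{cpoly}). The local test of $H_T$ therefore has level $\alpha$ under (\ref{prds}). Like the Simes test, it is exact under independence.

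\section{The function $g(\alpha)$}

Substituting the new critical values in (\ref{h}), we define
\begin{equation}\label{g}
g(\alpha)=\max\big\{n\in\{0,\ldots,m\}\colon q_j>\alpha c_{j,n}\ \text{ for } j=1,\ldots,n\big\}.
\end{equation}
The constants $c_{j,n}$ alone do not define a valid local test, since the second condition in (\ref{local}) is essential. The following lemma shows that this second condition costs nothing for the elementary hypotheses.

\begin{lemma}\label{shortcut}
Closed testing with the local test (\ref{local}) rejects $H_i$ if and only if $g(\alpha)p_i\le\alpha$.
\end{lemma}

\begin{proof}
Write $g=g(\alpha)$. Suppose that $gp_i\le\alpha$, and let $I\ni i$ have size $n$. If $n\le g$, then $p_{(1:I)}\le\alpha/n$, and (\ref{local}) holds with $j=n$. If $n>g$, then $g<m$, and by (\ref{g}) there is a $j\le g+1$ with $q_j\le\alpha c_{j,g+1}$. By Lemma~\ref{const}(a),
\[
p_{(n-j+1:I)}\le q_j\le\alpha c_{j,g+1}\le\alpha c_{j,n}.
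\]
If $j\le g$, then $p_{(1:I)}\le p_i\le\alpha/j$. If $j=g+1$, then $p_{(1:I)}\le q_j\le\alpha c_{j,j}=\alpha/j$. In either case (\ref{local}) holds, so $H_i$ is rejected.

Conversely, suppose that $gp_i>\alpha$, so that $g\ge1$. Let $I$ consist of $i$ and the indices of the $g-1$ largest other $p$-values. For $j<g$ the $j$th largest $p$-value in $I$ is $q_j>\alpha c_{j,g}$. The smallest is $\min(p_i,q_g)>\alpha/g$. Thus (\ref{local}) fails for every $j$, and $H_i$ is not rejected.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
The procedure that rejects $H_i$ if and only if $g(\alpha)p_i\le\alpha$ controls FWER at level $\alpha$ under (\ref{prds}). For all $p$,
\begin{equation}\label{dom}
g(\alpha)\le h(\alpha)\qquad\text{and}\qquad g(\alpha)\le J(\alpha)\le1+\#\{l\colon p_l>\alpha/2\}.
\end{equation}
Consequently, the hybrid procedure and the rule (\ref{simple}) control FWER under (\ref{prds}), and Hommel's procedure is inadmissible under (\ref{prds}) for every $m\ge3$ and $0<\alpha<1$.
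\end{theorem}

\begin{proof}
FWER control follows from Lemma~\ref{shortcut} and the validity of (\ref{local}). Lemma~\ref{const}(c) gives $g(\alpha)\le h(\alpha)$. If $j=J(\alpha)<m$, then $q_j\le\alpha c_{j,j+1}\le\alpha c_{j,n}$ for all $n>j$, so $g(\alpha)\le j$. If $J(\alpha)=m$ this is trivial. If $S<m$ of the $p$-values exceed $\alpha/2$, then $q_{S+1}\le\alpha/2$, so $J(\alpha)\le S+1$. This is again trivial if $S=m$.

To see that the improvement is strict, take $q_1=\ldots=q_{m-2}=1$, $q_{m-1}=\alpha m/\{2(m-1)\}$ and $q_m=\alpha/(m-1)$. For $m\ge3$ we have $q_{m-1}>2\alpha/m$. Hence $h(\alpha)=m$ and Hommel's procedure rejects nothing. However, $g(\alpha)\le J(\alpha)\le m-1$, so the new procedure makes a rejection.
\end{proof}

The new procedure can also reject when both earlier ones do not. An example is $\alpha=0.05$ and $p=(0.016,0.035,0.039,0.9)$, for which $h(\alpha)=J(\alpha)=4$ and $g(\alpha)=3$.

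\section{A linear time algorithm for $g(\alpha)$}

To find $g(\alpha)$ there is no need to solve (\ref{cdef}). Write $y=q_j/\alpha$ and $k=n-j+1$. The integral in (\ref{cdef}) is increasing in $c$, so $q_j\le\alpha c_{j,n}$ holds if and only if
\[
y\le\frac1j,\qquad\text{or}\qquad j<n,\quad y>\frac1j\quad\text{and}\quad y\Big\{1-\Big(1-\frac1{jy}\Big)^k\Big\}\le\frac kn .
\]
Counting a power as one operation, each such comparison takes constant time. Algorithm~\ref{alg} needs only $m$ of them.

\begin{algorithm}[!h]
\caption{Calculating $g(\alpha)$ from the sorted $p$-values}\label{alg}
\begin{tabbing}
\enspace Start with $j=1$ and $n=m$\\
\enspace While $j\le n$\\
\qquad If $q_j\le\alpha c_{j,n}$, lower $n$ by 1\\
\qquad Else raise $j$ by 1\\
\enspace Return $n$
\end{tabbing}
\end{algorithm}

The algorithm discards a value of $n$ only when that value violates the condition in (\ref{g}), so $n\ge g(\alpha)$ throughout. It also maintains $q_l>\alpha c_{l,n}$ for all $l<j$, because by Lemma~\ref{const}(a) these inequalities survive a decrease of $n$. On termination $j=n+1$, so $n$ satisfies the condition in (\ref{g}) and equals $g(\alpha)$. Every pass lowers $n-j$ by 1, so there are exactly $m$ passes.

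\section{Adjusted $p$-values}

The adjusted $p$-value $\tilde p_i$ is the smallest level at which $H_i$ is rejected. As for Hommel's procedure \citep{Meijer2017}, it is determined by the jumps of the factor. Put
\[
\alpha_n=\min_{1\le j\le n}\,q_j/c_{j,n}\quad(n=1,\ldots,m),\qquad\alpha_{m+1}=0 .
\]
By Lemma~\ref{const}(a) this sequence is weakly decreasing, so $g(\alpha)\le n$ if and only if $\alpha\ge\alpha_{n+1}$. Since $H_i$ is rejected if and only if $np_i\le\alpha$ for some $n\ge g(\alpha)$, we obtain
\begin{equation}\label{adj}
\tilde p_i=\min_{0\le n\le m}\max(np_i,\alpha_{n+1}).
\end{equation}
The minimum lies where the increasing sequence $np_i$ crosses the decreasing sequence $\alpha_{n+1}$. Bisection finds it with $O(m\log m)$ evaluations of the constants.

If all adjusted $p$-values are wanted in a large problem, one can use the factor $\min\{h(\alpha),J(\alpha)\}$ instead of $g(\alpha)$. This \emph{explicit variant} rejects the union of the rejections of Hommel's and the hybrid procedure, and is valid by (\ref{dom}). Its adjusted $p$-values are given by (\ref{adj}) with $\alpha_n$ replaced, for $n\le m$, by
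\[
\min\Big\{\alpha_n^{\mathrm H},\ \min_{j<n}\frac{2jq_j}{j+1}\Big\},
\]
where $\alpha_n^{\mathrm H}$ is the smallest level at which $h(\alpha)<n$. All $\alpha_n^{\mathrm H}$ can be found in linearithmic time \citep{Meijer2017}, and in linear time after sorting \citep{Meijer2019}. The inner minimum is a running minimum, and the crossing point in (\ref{adj}) moves monotonically with $p_i$. All adjusted $p$-values of the explicit variant therefore take linear time after sorting.

\section{Power}

We now ask how much a further improvement could gain. The two results of this section use only that $g(\alpha)\le J(\alpha)$, so they also apply to the explicit variant. The first shows that hardly any of the error rate is left unused, whatever the number of hypotheses.

\begin{lemma}\label{exhaust}
Suppose that $T\ne\emptyset$, that the $p$-values of the true hypotheses are independent and uniform, and that the other $p$-values are 0. Then the FWER of the new procedure is at least $\alpha-\alpha^3/\{2(1-\alpha)^2\}$.
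\end{lemma}

\begin{proof}
Let $n=|T|$. Consider the event $A$ for the $p$-values in $T$, with $a_k=\alpha(j+1)/(2j)$ and $t_k=\alpha/j$, where $j=n-k+1$. If $A$ occurs with index $k$, then $J(\alpha)\le j$, and a true hypothesis is rejected. So it suffices to bound $\Prob(A)$, which is given by (\ref{indep}). Write $d=k-1=n-j$. By Jensen's inequality,
\begin{align*}
\frac{na_k\pi_k}{k\alpha}&=\frac nj\int_0^1\Big(1-\frac{2u}{j+1}\Big)^ddu\ \ge\ \frac{j+d}{j}\Big(\frac j{j+1}\Big)^d\\
&=\prod_{r=0}^{d-1}\Big\{1-\frac r{(j+r)(j+1)}\Big\}\ \ge\ 1-\frac{d(d-1)}{2(n-d)(n-d+1)}.
\end{align*}
The last expression is weakly decreasing in $d$. Since all $a_k\le\alpha$, we have $K'-1\le B$, where $B$ counts the $p$-values at most $\alpha$ among the other $n-1$ true hypotheses. This count is binomial, and
\[
\E\Big\{\frac{B(B-1)}{(n-B)(n-B+1)}\Big\}=\sum_{b=2}^{n-1}\binom{n-1}{b-2}\alpha^b(1-\alpha)^{n-1-b}\le\frac{\alpha^2}{(1-\alpha)^2}.
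\]
Substitution in (\ref{indep}) completes the proof.
\end{proof}

At $\alpha=0.05$ the FWER in Lemma~\ref{exhaust} lies between $0.04993$ and $0.05$ for every $m$.

The second result compares the new procedure with all its natural competitors, including those that do not contain it. Call a procedure \emph{symmetric} if permuting the $p$-values permutes its rejections, and \emph{monotone} if lowering $p$-values never removes a rejection. We consider large problems in which the empirical distribution of the $p$-values approaches a concave distribution function $F$. This covers the usual mixtures of uniform null $p$-values and alternatives with decreasing densities. Let $f$ be the slope of a tangent to $F$ at $\alpha/2$, and put
\[
s=1-F(\alpha/2),\qquad x=\frac{\alpha f}{s+\alpha f/2},\qquad \kappa(x)=-\Big(\frac1x-\frac12\Big)\log(1-x).
\]
The function $\kappa$ is increasing on $(0,1)$, and $\kappa(x)=1+x^2/12+O(x^3)$.

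\begin{theorem}\label{upper}
Let $p^{(m)}\in[0,1]^m$ be vectors whose empirical distribution functions converge uniformly to a concave distribution function $F$ on $[0,1]$, with $s>0$ and $x<1$. For each $m$ let $R_m$ be a symmetric monotone procedure that controls FWER at level $\alpha$ under PRDS. Let $\tau_m$ be the largest $p$-value that $R_m$ rejects at $p^{(m)}$, or 0 if there is none, and let $g_m$ be the value of $g(\alpha)$ at $p^{(m)}$. Then
\[
\limsup_{m\to\infty}\ \frac{\tau_m}{\alpha/g_m}\le\kappa(x).
\]
\end{theorem}

\begin{proof}
By concavity, $1-F(u)\ge s-f(u-\alpha/2)$ on $[0,1]$. Evaluation at $u=1$ shows that $f>0$. Put $\gamma=s+\alpha f/2$ and $\beta=\gamma/f=\alpha/x$, so that
\begin{equation}\label{tangent}
1-F(u)\ge\gamma(1-u/\beta)\qquad(0\le u\le1).
\end{equation}
Evaluation at 0 and 1 gives $\gamma\le1$ and $\beta\le1$, and $\beta>\alpha$ by assumption.

Suppose that $\tau_m>L/m$ for some $L>0$ and infinitely many $m$, and restrict attention to these $m$. Fix $0<\gamma'<\gamma$ and $\alpha<\beta'<\beta$. We construct a random vector $p^*$ with $n=\lfloor\gamma'm\rfloor$ true hypotheses, in which the false hypotheses have $p$-value 0. On an event $G$ of probability $\beta'$, the true hypotheses have independent uniform $p$-values on $[0,\beta']$. Off $G$ they have independent uniform $p$-values on $(\beta',1]$. These $p$-values are marginally uniform. Given that one of them equals $u$, the law of the others is stochastically increasing in $u$, so PRDS holds.

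For $0\le u<\beta'$ we have
\[
\gamma(1-u/\beta)-\gamma'(1-u/\beta')\ge(\gamma-\gamma')(1-\beta'/\beta)>0 .
\]
Combining this with (\ref{tangent}) and the Glivenko--Cantelli theorem, we find that, given $G$ and with probability tending to 1,
\[
\#\{l\colon p^*_l>u\}\le\#\{l\colon p^{(m)}_l>u\}-1\qquad(0\le u<\beta').
\]
For $u\ge\beta'$ the left-hand side is 0 on $G$. Remove from $p^*$ the smallest $p$-value of a true hypothesis, and from $p^{(m)}$ a rejected $p$-value equal to $\tau_m$. When the displayed inequalities hold, the remaining ordered values of $p^*$ are termwise at most those of $p^{(m)}$. If, in addition, the value removed from $p^*$ is at most $L/m$, then $R_m$ rejects that true hypothesis at $p^*$, by symmetry and monotonicity. FWER control therefore requires
\[
\alpha\ge\beta'\Big\{1-\Big(1-\frac{L}{m\beta'}\Big)^n-o(1)\Big\}\longrightarrow\beta'\big(1-e^{-\gamma'L/\beta'}\big).
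\]
Letting $\gamma'\uparrow\gamma$ and $\beta'\uparrow\beta$, and using $s=\gamma(1-x/2)$, we get
\[
L\le-\frac\beta\gamma\log\Big(1-\frac\alpha\beta\Big)=\frac{\alpha\kappa(x)}{s}.
\]
Thus $\limsup m\tau_m\le\alpha\kappa(x)/s$. By (\ref{dom}) we have $\limsup g_m/m\le s$, and the result follows.
\end{proof}

As an illustration, take one-sided tests of normal means with unit variance at $\alpha=0.05$. Suppose that at least half of the means are zero and that the others have any distribution on $(0,\infty)$. An alternative with mean $\mu$ has $p$-value density $\exp(\mu z-\mu^2/2)\le\exp(z^2/2)<6.83$ at $\alpha/2$, where $z\approx1.96$ is the upper $\alpha/2$ normal quantile. Hence $f<3.92$ and $s\ge0.4875$, which gives $x<0.335$ and $\kappa(x)<1.014$. In the limit, no competitor can reject a $p$-value more than 1.4\% above the new threshold.

Hommel's threshold can be much further from the bound. For independent draws from $F$ with $F(\alpha)<1$, the ratio $h(\alpha)/m$ converges in probability to $\inf_{0\le u<\alpha}\{1-F(u)\}/(1-u/\alpha)$ \citep{Goeman2019}. If half of the means are 0 and half are 2, this limit is about $0.94$, while $s$ is about $0.73$. The new threshold is then about 29\% larger than Hommel's. Under the global null the limit is 1, so the FWER of Hommel's procedure tends to $1-e^{-\alpha}$. It leaves an error rate of order $\alpha^2$ unused, against at most order $\alpha^3$ in Lemma~\ref{exhaust}.

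\section{Discussion}

Whenever Hommel's procedure is justified by PRDS, it can be replaced by a procedure that never rejects less and, at a given level, has the same computational cost. The gain is largest when many $p$-values are small but not small enough to be rejected themselves. Hommel's factor discounts such $p$-values only partly, whereas the new factor can disregard all of those below $\alpha/2$.

The improvement has a definite scope. By Lemma~\ref{simesonly} it does not extend to all settings in which only the Simes inequality is known. It also concerns the elementary hypotheses only. The local test (\ref{local}) does not contain the Simes test, so the simultaneous bounds on false discovery proportions of \cite{Goeman2011}, computed with Simes tests, cannot simply be reported alongside it at the same joint level.

We do not claim that the new procedure is admissible. For $m\ge4$ the local test can still reject an intersection without any elementary rejection, although Lemma~\ref{exhaust} and Theorem~\ref{upper} limit what could be recovered from this. An explicit admissible improvement of Hommel's procedure under PRDS remains to be found, as does a linearithmic time algorithm for all adjusted $p$-values with the exact constants $c_{j,n}$.

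\end{document}
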